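\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic,amsmath,amssymb,amsthm,hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\p}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Privacy Proof for Finite Population Estimation via Survey Weight Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large survey weights make it expensive to release a weighted mean under differential privacy. Seeman, Si, and Reiter lower this cost by shrinking the weights by a privately chosen amount. Their main theorem states that the resulting algorithm satisfies $(\rho_1+\rho_2)$-zero-concentrated differential privacy. We prove this from the definitions, with $\rho_1/2$ in place of $\rho_1$, using one Gaussian integral and one chain of inequalities between means. The proof needs neither a conversion from pure differential privacy nor Hoeffding's lemma. The theorem concerns the algorithm calibrated to the sensitivity of its loss function, as its authors define that sensitivity. The closed form they report for it is too small, and we show that the theorem is false when that value is substituted. We also prove the weaker guarantee that holds for the reported value, and a corrected form of their accuracy bound.
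\end{abstract}

\noindent\textbf{Keywords:} exponential mechanism; power means; R\'enyi divergence; survey weights

\section{Introduction}

A respondent with a large survey weight can move a weighted mean a long way, so a differentially private (DP) release of that mean needs a lot of noise. Pulling the weights toward a common value reduces the noise and introduces bias. Seeman, Si, and Reiter \cite{SSR}, henceforth SSR, balance the two in two stages. They select the amount of shrinkage by the exponential mechanism \cite{MT} with budget $\rho_1$, and then add Gaussian noise to the shrunken estimate with budget $\rho_2$. Their main result \cite[Theorem 1]{SSR} is that the two outputs jointly satisfy $(\rho_1+\rho_2)$-zero-concentrated differential privacy (zCDP).

The work in proving such a statement lies in the first stage, whose density has a normalizing constant that depends on the confidential data. Our observation is that the exponential of the R\'enyi divergence of order $\alpha$ is a product of two power means. One has order $\alpha-1$. The other is the ratio of the normalizing constants and has order $1$. Raising both orders to $\alpha$ makes the product symmetric, and the arithmetic--geometric mean (AM--GM) inequality finishes the proof.

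The statement needs one qualification. SSR calibrate the first stage to the sensitivity $\Delta(\ell)$ of a loss function, which their Definition 4 defines as a supremum over adjacent samples. With this definition we prove their theorem for all parameter values. SSR also report a closed form for the supremum, and that formula is incorrect. We do not prove the theorem with their formula substituted, because that statement is false.

\subsection{Contributions}

\begin{enumerate}
\item In Section \ref{sec:main}, we give the short proof of the privacy theorem (Theorem \ref{thm:main}). It is complete in that section and uses none of the later results.
\item In Section \ref{sec:cal}, we compute $\Delta(\ell)$ and give a counterexample for the reported value, at parameters from SSR's own application. We then bound the privacy loss that the reported value does incur, which also yields a practical recalibration.
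\item In Section \ref{sec:acc}, we prove SSR's accuracy bound \cite[Theorem 2]{SSR}, with two signs corrected and a smaller bias term.
\end{enumerate}

\subsection{Related Literature}

SSR's argument combines four results: the pure $\epsilon$-DP guarantee of the exponential mechanism \cite{MT}, the conversion from $\epsilon$-DP to $(\epsilon^2/2)$-zCDP, the guarantee of the Gaussian mechanism, and adaptive composition. The last three are due to Bun and Steinke \cite{BS}. The conversion is the substantial step, and its original proof rests on a delicate inequality for hyperbolic sines \cite[Lemma B.1]{BS}.

The closest earlier work uses the bounded range property of Durfee and Rogers \cite{DR}. Cesar and Rogers \cite{CR} show that the exponential mechanism is $(\epsilon^2/8)$-zCDP by combining Hoeffding's lemma with a bound on the expected privacy loss from \cite{DDR}. The simplest proof we know is that of Rogers and Steinke \cite{RS}. It applies Hoeffding's lemma twice, once for the fluctuations of the privacy loss and once for its mean. Geumlek, Song, and Chaudhuri \cite{GSC} bound R\'enyi divergences through the second derivative of a log-partition function, which is also how Hoeffding's lemma is usually proved. Harrison and Manurangsi \cite{HM} determine the exact constant for bounded range mechanisms.

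Our proof does not center the privacy loss, estimate its mean, or differentiate anything. It gives up a factor of two against \cite{CR,RS} and retains a factor of two over what SSR claim. Its ingredients are classical. The link between R\'enyi divergence and power means goes back to R\'enyi \cite{Ren}, and the AM--GM step is the one in the usual proof of Kantorovich's inequality. We are not aware of an earlier use of this combination for the exponential mechanism. Our treatment of the Gaussian stage is the standard calculation from \cite{BS}.

Section \ref{sec:cal} uses the known idea that strong convexity of a loss can replace a bound on its sensitivity \cite{MASN,GLL}. The variance estimate needed there is a case of the Brascamp--Lieb inequality \cite{BL}, and we include its standard proof by integration by parts.

\section{Background}

This section fixes the notation and states SSR's algorithm.

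\subsection{Finite Population Estimation}

A sample $\cS=\{(y_i,w_i)\}_{i=1}^n$ from a population of size $N$ consists of responses $y_i\in[0,U_Y]$ and weights $w_i\in[L_W,U_W]$. The sizes and bounds are public, with $U_Y>0$, $L_W\ge1$, and $U_W\ge N/n$. Write
\[
\hat\theta\triangleq\frac1N\sum_{i=1}^n y_iw_i,\qquad
B\triangleq\hat\theta-\frac1n\sum_{i=1}^n y_i,\qquad
a\triangleq\frac{U_WU_Y}{N},\qquad
\delta\triangleq a-\frac{U_Y}{n}\ge0 .
\]
Thus $\hat\theta$ is the weighted mean and $B$ is its difference from the unweighted mean. For $\lambda\in[0,1]$, the regularized estimate is
\begin{equation}\label{eq:reg}
\hat\theta_\lambda\triangleq\sum_{i=1}^n\frac{y_i}{N}\Big((1-\lambda)w_i+\lambda\frac Nn\Big)=\hat\theta-\lambda B .
\end{equation}
Each summand lies in $[0,s_\lambda]$, where $s_\lambda\triangleq a-\lambda\delta>0$. If we add noise of variance $s_\lambda^2/(2\rho_2)$, the mean-squared error about $\hat\theta$ is
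\begin{equation}\label{eq:loss}
\ell(\lambda;\cS)\triangleq\frac{s_\lambda^2}{2\rho_2}+\lambda^2B^2 .
\end{equation}

\subsection{Privacy Definitions and Methods}

\begin{definition}[Adjacency and sensitivity]\label{def:sens}
We write $\cS\sim\cS'$ when $\cS'$ is obtained from $\cS$ by replacing one pair $(y_i,w_i)$. The sensitivity of the loss is
\[
\Delta(\ell)\triangleq\sup_{\cS\sim\cS',\ \lambda\in[0,1]}|\ell(\lambda;\cS)-\ell(\lambda;\cS')| .
\]
\end{definition}

\begin{definition}[zCDP \cite{BS}]
An algorithm is $\rho$-zCDP if its output densities $p,p'$ on any two adjacent samples satisfy
\[
d_\alpha(p\,\|\,p')\triangleq\frac1{\alpha-1}\log\int p^\alpha\,(p')^{1-\alpha}\le\rho\alpha
\qquad\text{for all }\alpha>1 .
\]
\end{definition}

Algorithm \ref{alg} has a public parameter $\beta$ so that we can compare calibrations. SSR's Algorithm 1 is the case
\begin{equation}\label{eq:beta}
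\beta=\frac{\sqrt{2\rho_1}}{2\Delta(\ell)} .
\end{equation}

\begin{algorithm}[h]
\caption{Two-stage release of a regularized mean \cite{SSR}}\label{alg}
\begin{algorithmic}
\REQUIRE A sample $\cS$ and public constants $\beta,\rho_2>0$.
\STATE Draw $\hat\lambda$ from the density $f(\lambda)\propto e^{-\beta\ell(\lambda;\cS)}$ on $[0,1]$.
\STATE Given $\hat\lambda$, draw $\tilde\theta\sim\mathcal N\big(\hat\theta_{\hat\lambda},\,s_{\hat\lambda}^2/(2\rho_2)\big)$.
\RETURN $(\hat\lambda,\tilde\theta)$.
\end{algorithmic}
\end{algorithm}

\section{DP Guarantees for Survey Weight Regularization}

We first prove the privacy theorem, and then turn to calibration and accuracy.

\subsection{Privacy of the Two-Stage Algorithm}\label{sec:main}

For a positive random variable $X$ and $r>0$, let $\|X\|_r\triangleq(\Ex X^r)^{1/r}$. This power mean is nondecreasing in $r$ by Jensen's inequality. We also use $\cosh x\le e^{x^2/2}$, which holds term by term in the power series.

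\begin{theorem}\label{thm:main}
With the calibration \eqref{eq:beta}, Algorithm \ref{alg} is $(\rho_1/2+\rho_2)$-zCDP. In particular, it is $(\rho_1+\rho_2)$-zCDP.
\end{theorem}

\begin{proof}
Fix $\cS\sim\cS'$ and $\alpha>1$, and mark quantities computed from $\cS'$ with a prime. The output density is $p(\lambda,x)=f(\lambda)g_\lambda(x)$, where $g_\lambda$ is the normal density of the second stage. Only one summand of \eqref{eq:reg} changes, so $|\hat\theta_\lambda-\hat\theta'_\lambda|\le s_\lambda$. Completing the square gives
\begin{equation}\label{eq:gauss}
\int g_\lambda^\alpha\,(g'_\lambda)^{1-\alpha}\,dx
=\exp\Big(\alpha(\alpha-1)\rho_2\frac{(\hat\theta_\lambda-\hat\theta'_\lambda)^2}{s_\lambda^2}\Big)
\le e^{\alpha(\alpha-1)\rho_2}.
\end{equation}
Integrating over $x$ first therefore shows that $d_\alpha(p\,\|\,p')\le d_\alpha(f\,\|\,f')+\alpha\rho_2$.

Take expectations under $f$, and put $T\triangleq\beta\,(\ell(\lambda;\cS')-\ell(\lambda;\cS))$. Then $T^2\le\rho_1/2$ by \eqref{eq:beta}, and $f/f'=e^T\Ex e^{-T}$. Raising both orders to $\alpha$ and then applying AM--GM, we get
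\begin{equation}\label{eq:chain}
e^{d_\alpha(f\|f')}
=\|e^T\|_{\alpha-1}\,\|e^{-T}\|_1
\le\big(\Ex e^{\alpha T}\,\Ex e^{-\alpha T}\big)^{1/\alpha}
\le\big(\Ex\cosh\alpha T\big)^{2/\alpha}
\le e^{\alpha\rho_1/2}.
\end{equation}
Hence $d_\alpha(p\,\|\,p')\le\alpha(\rho_1/2+\rho_2)$.
\end{proof}

The same proof covers SSR's confidence interval \cite[Theorem 4]{SSR}. That procedure also adds independent normal noise of variance $a^4/(2\rho_3)$ to $\sum_i w_i(w_i-1)y_i^2/N^2$. These summands lie in $[0,a^2]$, so a second integral like \eqref{eq:gauss} adds at most $\alpha\rho_3$. The interval is a function of the three noisy values, and applying a function cannot increase $d_\alpha$ \cite{BS}.

\subsection{Calibrating the First Stage}\label{sec:cal}

To use \eqref{eq:beta} in practice, one needs the value of $\Delta(\ell)$. SSR report $\Delta(\ell)=\delta^2$. Their derivation treats the sensitivity of $B^2$ as the square of the sensitivity of $B$, which drops a cross term. To state the correct value, put
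\[
\delta_-\triangleq\max\Big\{0,\ \frac{U_Y}{n}-\frac{L_WU_Y}{N}\Big\},\qquad
\Delta_B\triangleq\delta+\delta_-,\qquad
\bar B\triangleq n\max\{\delta,\delta_-\}.
\]

\begin{lemma}\label{lem:sens}
Adjacent samples satisfy $|B-B'|\le\Delta_B$. If $n\ge2$, then
\[
\Delta(\ell)=\bar B^2-(\bar B-\Delta_B)^2\ge(2n-1)\delta^2 .
\]
\end{lemma}

\begin{proof}
The summands of $B=\sum_i y_i(w_i/N-1/n)$ range over $[-\delta_-,\delta]$. Hence $|B-B'|\le\Delta_B$ and $|B|\le\bar B$. By \eqref{eq:loss}, $\Delta(\ell)$ is the supremum of $B^2-(B')^2$. This difference is at most $B^2-\max\{0,|B|-\Delta_B\}^2$, which is nondecreasing in $|B|$. Since $\Delta_B\le\bar B$ for $n\ge2$, we obtain $\Delta(\ell)\le\bar B^2-(\bar B-\Delta_B)^2$. For equality, place all summands at the endpoint of larger absolute value and move one to the other endpoint. The pair $B=n\delta$, $B'=(n-1)\delta$ gives the last inequality.
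\end{proof}

The reported value corresponds to running Algorithm \ref{alg} with
\[
\beta_0\triangleq\frac{\sqrt{2\rho_1}}{2\delta^2}.
\]
Lemma \ref{lem:sens} alone leaves open whether this choice meets the stated budget for some other reason. It does not, even at parameter values from SSR's analysis of the Panel Study of Income Dynamics (PSID).

\begin{proposition}\label{prop:counter}
Let $N=1.29\times10^8$, $n=9420$, $U_W=6\times10^4$, $\rho_1=\rho_2=10^{-3}$, and $\beta=\beta_0$. There are adjacent samples with identical weights for which
\[
d_2(p\,\|\,p')>0.022>0.004=2(\rho_1+\rho_2).
\]
Thus Algorithm \ref{alg} with $\beta=\beta_0$ is not $(\rho_1+\rho_2)$-zCDP.
\end{proposition}

The failure is milder than the factor $2n-1$ suggests. The samples on which $B^2$ changes most also have the most concentrated densities $f$. Accounting for this gives a bound that does not involve $\bar B$.

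\begin{theorem}\label{thm:curv}
For every $\beta>0$, Algorithm \ref{alg} is $(4\beta\Delta_B^2+\rho_2)$-zCDP. No constant smaller than $4$ is valid for all parameter values.
\end{theorem}

Both results are proved in Appendix \ref{apx}. By Theorem \ref{thm:curv}, the algorithm with $\beta=\beta_0$ is zCDP with parameter
\[
2\sqrt{2\rho_1}\,(\Delta_B/\delta)^2+\rho_2 .
\]
The theorem also shows that $\beta=\rho_1/(4\Delta_B^2)$ meets the intended budget $\rho_1+\rho_2$.

\subsection{Accounting for Mechanism Error}\label{sec:acc}

Following SSR, we use the released $\hat\lambda$ to bound the unobserved bias. Assume $\delta>0$, and define
\[
\bar\sigma^2\triangleq\frac{\rho_2}{\beta\delta^2},\qquad
D^-(x)\triangleq\sqrt{\frac{a\delta/x-\delta^2}{2\rho_2}}\quad\text{for }0<x\le a/\delta .
\]
Set $D^-(x)=\infty$ for $x\le0$. These are SSR's variance bound and bias function in our notation.

\begin{theorem}\label{thm:acc}
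Let $\beta>0$ and $\gamma\in(0,1)$, and let $z$ be the upper $\gamma/4$ quantile of the standard normal distribution. For every sample,
\[
\p\Big(|\tilde\theta-\hat\theta|\le\hat\lambda\,D^-(\hat\lambda-z\bar\sigma)+\frac{z\,s_{\hat\lambda}}{\sqrt{2\rho_2}}\Big)\ge1-\gamma .
\]
\end{theorem}

\begin{proof}
Completing the square in \eqref{eq:loss} shows that $\hat\lambda$ has the law of $X\sim\mathcal N(\mu,\sigma^2)$ conditioned on $[0,1]$, where
\[
\mu=\frac{a\delta}{\delta^2+2\rho_2B^2}>0,\qquad
\sigma^2=\frac{\rho_2}{\beta(\delta^2+2\rho_2B^2)}\le\bar\sigma^2 .
\]
Conditioning on $X\le1$ can only reduce an upper tail probability, so
\[
\p(\hat\lambda>\mu+z\bar\sigma)\le\frac{\p(X>\mu+z\bar\sigma)}{\p(X\ge0)}\le\frac\gamma2 .
\]
Outside this event, $|B|=D^-(\mu)\le D^-(\hat\lambda-z\bar\sigma)$, because $D^-$ is nonincreasing. The noise $\tilde\theta-\hat\theta_{\hat\lambda}$ exceeds $zs_{\hat\lambda}/\sqrt{2\rho_2}$ in absolute value with probability $\gamma/2$. Since $|\hat\theta_{\hat\lambda}-\hat\theta|=\hat\lambda|B|$, a union bound finishes the proof.
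\end{proof}

This differs from the printed statement of \cite[Theorem 2]{SSR} in three places. The probability is bounded from below, as it is in their proof. The argument of $D^-$ is shifted downward, as their description of the method requires. Finally, we multiply by $\hat\lambda\le1$ where they divide by it. Theorem \ref{thm:acc} therefore implies their bound once the two signs are corrected.

\section{Discussion}

The chain \eqref{eq:chain} uses only a bound on $|T|$. It applies unchanged to any loss of bounded sensitivity on any output space, and so to other rules for trimming or smoothing weights.

For the quadratic loss considered here, the choice of calibration has a large practical effect. Take the PSID parameters with $L_W=1$ and $\rho_1=0.1$. Then $\Delta(\ell)\approx2.4\times10^4\,\delta^2$, so the calibration \eqref{eq:beta} is smaller than $\beta_0$ by a factor of about $24{,}000$. The calibration $\rho_1/(4\Delta_B^2)$ is smaller than $\beta_0$ by a factor of only about $15$. Both valid calibrations depend only on public quantities, so a data steward may use whichever is larger. We have not reexamined SSR's simulations or their asymptotic coverage statement \cite[Theorem 3]{SSR}.

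\appendix

\section{Proofs}\label{apx}

This appendix supports Section \ref{sec:cal} only.

\subsection{Proof of Proposition \ref{prop:counter}}\label{apx:counter}

Let $k<n$, and give the first $k+1$ records weight $U_W$ in both samples. In $\cS$, let the first $k$ responses equal $U_Y$ and the rest equal $0$. Obtain $\cS'$ by changing $y_{k+1}$ to $U_Y$. Then $B=k\delta$ and $B'=(k+1)\delta$. Put
\[
\epsilon\triangleq2\beta\delta^2,\qquad
\kappa\triangleq\frac1{2\rho_2},\qquad
c\triangleq\frac{\kappa a}{\delta},\qquad
v\triangleq\kappa+k^2,\qquad
h\triangleq2k+1,
\]
and suppose that $v>h$. For $t>0$, define
\[
Z(t)\triangleq\int_0^1e^{\epsilon(c\lambda-t\lambda^2/2)}\,d\lambda
=\sqrt{\frac{2\pi}{\epsilon t}}\;e^{\epsilon c^2/(2t)}P(t),
\]
where $P(t)$ is the probability that $\mathcal N(c/t,\,1/(\epsilon t))$ assigns to $[0,1]$. The densities $f$ and $f'$ are the normalized integrands at $t=v$ and $t=v+h$. The integral in \eqref{eq:gauss} is at least $1$, so
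\begin{equation}\label{eq:lower}
\begin{split}
d_2(p\,\|\,p')\ge d_2(f\,\|\,f')
&=\log\frac{Z(v-h)Z(v+h)}{Z(v)^2}\\
&\ge\frac{\epsilon c^2h^2}{v^3}+\log\big(P(v-h)P(v+h)\big).
\end{split}
\end{equation}
The last step uses $P(v)\le1$, $(v-h)(v+h)\le v^2$, and $\frac1{v-h}+\frac1{v+h}-\frac2v\ge\frac{2h^2}{v^3}$.

Now take the stated parameters and $k=30$. We have $\epsilon=\sqrt{0.002}>0.0447$, $\kappa=500$, $647<c<648$, $v=1400$, and $h=61$. Hence $\epsilon c^2h^2/v^3>0.025$. At $t=v\pm h$, the normal distribution has mean in $(0.44,0.49)$ and standard deviation below $0.13$. Both endpoints of $[0,1]$ are more than $3.38$ standard deviations from the mean, so $P(v\pm h)>0.999$. It follows that $d_2(p\,\|\,p')>0.025+2\log0.999>0.022$. \qed

\subsection{Proof of Theorem \ref{thm:curv}}

In this subsection, primes denote derivatives. For $u\in\mathbb R$, let
\[
f_u(\lambda)\triangleq\exp\Big(-\frac{\beta s_\lambda^2}{2\rho_2}-u\lambda^2-K(u)\Big),\qquad\lambda\in[0,1],
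\]
where $K(u)$ normalizes the density. The first stage samples from $f_u$ with $u=\beta B^2$. Put $m(u)\triangleq\Ex_u\lambda^2\in(0,1)$. Differentiating under the integral gives $K'=-m$ and $m'(u)=-\Var_u(\lambda^2)$.

\paragraph{Variance bound.}
Fix $u>0$. Let $Q=-\log f_u$, so that $Q''\ge2u$. Define
\[
\phi(\lambda)=\lambda^2-m(u),\qquad H(\lambda)=-\frac1{f_u(\lambda)}\int_0^\lambda\phi f_u .
\]
Then $H(0)=H(1)=0$ and $\phi=Q'H-H'$. Integration by parts gives both
\[
\Ex_u\phi^2=\Ex_u[2\lambda H]
\qquad\text{and}\qquad
\Ex_u\phi^2=\Ex_u\big[(H')^2+Q''H^2\big]\ge2u\Ex_uH^2 .
\]
By Cauchy--Schwarz, $(\Ex_u\phi^2)^2\le4m(u)\Ex_uH^2\le(2m(u)/u)\Ex_u\phi^2$. Thus $-m'(u)\le2m(u)/u$, which says that $u^2m(u)$ is nondecreasing on $(0,\infty)$. Consequently,
\begin{equation}\label{eq:m}
m(\xi)-m(\eta)\le\min\{1,\ 2(1-\xi/\eta)\}\qquad\text{whenever }\eta>0\text{ and }\xi\le\eta .
\end{equation}
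For $\xi>0$, this holds because the left side is at most $m(\xi)(1-\xi^2/\eta^2)$. For $\xi\le0$, it follows from $0<m<1$.

\paragraph{Divergence bound.}
Let $u_0,u_1\ge0$ be the values of $\beta B^2$ on two adjacent samples. We may assume $u_0\ne u_1$. Put $u_\alpha=u_0+\alpha(u_1-u_0)$. The interval between $u_0$ and $u_1$ and the interval between $u_1$ and $u_\alpha$ lie on opposite sides of $u_1$. Let $\xi$ be uniform on the left one and $\eta$ uniform on the right one, independently. Since $K'=-m$,
\[
d_\alpha(f_{u_1}\|f_{u_0})
=\frac{K(u_\alpha)-K(u_1)}{\alpha-1}-\big(K(u_1)-K(u_0)\big)
=|u_1-u_0|\,\Ex[m(\xi)-m(\eta)] .
\]
The last expectation is at most $2(1-\Ex\xi/\Ex\eta)$. If $\Ex\xi\le0$, this follows from the bound $1$ in \eqref{eq:m}. If $\Ex\xi>0$, it follows from the other bound, because independence and Jensen's inequality give $\Ex[\xi/\eta]\ge\Ex\xi/\Ex\eta$.

The midpoints satisfy $\Ex\eta-\Ex\xi=\alpha|u_1-u_0|/2$ and $\Ex\eta\ge(u_0+u_1)/2$. Therefore
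\[
d_\alpha(f_{u_1}\|f_{u_0})\le\frac{2\alpha(u_1-u_0)^2}{u_0+u_1}
\le4\alpha\big(\sqrt{u_1}-\sqrt{u_0}\big)^2\le4\alpha\beta\Delta_B^2 ,
\]
where the last step uses Lemma \ref{lem:sens}. By \eqref{eq:gauss}, the second stage adds at most $\alpha\rho_2$.

\paragraph{Sharpness.}
Use the samples and notation of Appendix \ref{apx:counter}. Fix $\beta$, $U_Y$, the ratio $N/n$, and $U_W>N/n$. Take $L_W=N/n$, so that $\Delta_B=\delta$. Let $r=a/\delta>1$ and fix $q>r-1$. Send $k\to\infty$ with $n>k$ and $\kappa=k^2/q$.

Then $\rho_2\to0$. The normal distributions defining $P(v\pm h)$ concentrate at $r/(1+q)\in(0,1)$, so $P(v\pm h)\to1$. The lower bound in \eqref{eq:lower} therefore tends to $4\epsilon r^2q/(1+q)^3$. A guarantee of $(C\beta\Delta_B^2+\rho_2)$-zCDP would bound the same divergence by $C\epsilon+2\rho_2$. Hence $C\ge4r^2q/(1+q)^3$, and letting $q\downarrow r-1$ gives $C\ge4(1-1/r)$. Finally, $r\to\infty$ as $U_W\downarrow N/n$, so $C\ge4$. \qed

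\end{document}
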